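# Cross-Entropy Through a Softmax Bottleneck: Failure of Gap-Free $\mathcal H$-Consistency at Polynomial Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Known $\mathcal H$-consistency bounds for cross-entropy contain a minimizability gap. We ask whether the gap can be dropped for networks with an arbitrary feature map and a linear output layer of width $d$ on $n$ classes. These networks represent every classifier. We prove that without a norm constraint the answer is no, even at polynomial width. For every $\epsilon>0$ and all large $n$, there are a width $d\ge n^{1/84}$ and a finitely supported distribution on which the best network has zero-one error at most $\epsilon$, while every network within $c(\epsilon)\log n$ of the optimal cross-entropy has error at least $1-\epsilon$. The proof rests on a rank lower bound that is exact up to an additive constant. It applies even to models that fit only a small constant fraction of the inputs approximately. As a companion result, we show that a norm bound of $\sqrt{d\log n}$ gives a gap-free bound for every width and distribution, with additive term $7\sqrt{\log n/d}$.

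## 1 Introduction

A surrogate loss is useful when minimizing it over the hypothesis set actually in use produces a good classifier. The $\mathcal H$-consistency bounds of Awasthi, Mao, Mohri, and Zhong [2022] address this requirement by bounding the zero-one estimation error in terms of the surrogate one. Mao, Mohri, and Zhong [2023] developed general tools for such bounds, for complete and for bounded hypothesis sets. They also stressed that a guarantee is significant only if it says more than an excess error bound.

Their bounds contain the minimizability gap of the surrogate, a term that optimization does not reduce. For linear models some such term is unavoidable. For networks one might hope for more. When the feature map is unrestricted, the only remaining constraint is the width $d$ of the last layer, which in language modeling is far smaller than the number $n$ of classes. This *softmax bottleneck* limits the conditional distributions a network can express, but it excludes no classifier. Does minimizing cross-entropy then find a nearly optimal classifier, once $d$ is much larger than $\log n$?

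We show that it need not. At some widths that are a fixed power of $n$, all near-minimizers of cross-entropy can be wrong almost always, although every input has a label of probability close to one (Theorem 2). The cause is a width threshold (Theorems 4 and 5). For certain distributions of rare labels, the $d$-th dimension alone is worth order $\log n$ in cross-entropy, and a minimizer keeps no dimension for the frequent labels. A moderate norm bound removes the failure (Theorem 6).

**Previous work.** Convex surrogates are known to fail for linear hypothesis sets [Ben-David et al., 2012, Long and Servedio, 2013], where the features are fixed. Błasiok et al. [2024] showed that loss minimization over networks gives multicalibration at all but a few sizes. They proved that exceptional sizes occur for juntas, and left the tightness of their bound for networks open. Theorem 2 exhibits exceptional sizes for the related question of output width and accuracy.

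**Structure of this paper.** Section 2 fixes notation and Section 3 compares our results with earlier ones. Section 4 treats unconstrained hypothesis sets and Section 5 bounded ones. Further related work is in Appendix A, and the longer proofs are in Appendices C and D.

## 2 Preliminaries

The input space $\mathcal X$ is infinite with measurable singletons, and $\mathcal Y=\{1,\dots,n\}$ with $n\ge2$. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, let $p(x,y)$ be the conditional probability of $y$ given $x$. A hypothesis $h:\mathcal X\times\mathcal Y\to\mathbb R$ predicts $\mathsf h(x)=\operatorname{argmax}_y h(x,y)$, with ties going to the highest index. The logistic loss, or cross-entropy, is
$$\ell_{\log}(h,x,y)=\log\sum_{y'}e^{h(x,y')}-h(x,y).$$

For a loss $\ell$, we write $\mathcal R_\ell(h)$ for the expected loss, $\mathcal R^*_\ell(\mathcal H)$ for its infimum over $\mathcal H$, and $\mathcal C_\ell(h,x)$ for the expected loss given $x$. The minimizability gap is
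$$\mathcal M_\ell(\mathcal H)=\mathcal R_\ell^*(\mathcal H)-\mathbb E_x\Big[\inf_{h\in\mathcal H}\mathcal C_\ell(h,x)\Big].$$

We study the hypothesis sets
$$\mathcal H_{d,\Lambda}=\big\{(x,y)\mapsto w_y\cdot\phi(x)+b_y:\ \|\phi(x)\|\le1,\ \|w_y\|\le\Lambda,\ b_y\in\mathbb R\big\},\qquad \mathcal H_d=\bigcup_{\Lambda>0}\mathcal H_{d,\Lambda}.$$
Here $\phi$ ranges over measurable maps from $\mathcal X$ to $\mathbb R^d$. Norms are Euclidean for vectors and Frobenius for matrices.

**Lemma 1.** *Let $\mathcal H$ be $\mathcal H_d$ or $\mathcal H_{d,\Lambda}$, with $d\ge1$. Then $\mathcal R^*_{\ell_{0-1}}(\mathcal H)$ is the Bayes error, $\mathcal M_{\ell_{0-1}}(\mathcal H)=0$, and $\mathcal M_{\ell_{\log}}(\mathcal H)$ is the approximation error of the logistic loss.*

A *gap-free bound* is an inequality
$$\mathcal R_{\ell_{0-1}}(h)-\mathcal R^*_{\ell_{0-1}}(\mathcal H)\le\Gamma\big(\mathcal R_{\ell_{\log}}(h)-\mathcal R^*_{\ell_{\log}}(\mathcal H)\big)\tag{1}$$
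that holds for all $h\in\mathcal H$ and all distributions, with $\Gamma$ non-decreasing. We allow $\Gamma$ to depend on $\mathcal H$ and to have a positive limit $\Gamma(0^+)$ at zero. The choice $\Gamma\equiv1$ is always valid.

## 3 Comparison with previous work

On our hypothesis sets, the logistic bound of Mao et al. [2023, Corollary 7] takes the form
$$\mathcal R_{\ell_{0-1}}(h)-\mathcal R^*_{\ell_{0-1}}(\mathcal H)\le\sqrt{2\big(\mathcal R_{\ell_{\log}}(h)-\mathcal R^*_{\ell_{\log}}(\mathcal H)+\mathcal M_{\ell_{\log}}(\mathcal H)\big)}.$$
By Lemma 1 this is the classical excess error bound. It is vacuous once the bottleneck costs half a nat. Corollary 3 shows that, at the widths we construct, no other analysis can give a non-trivial gap-free bound for $\mathcal H_d$.

Exact calibration of a convex surrogate requires $n-1$ dimensions [Ramaswamy and Agarwal, 2016], but the error caused by using fewer can be small. For the squared loss with a fixed label embedding, Zhang and Scott [2025] bound it by twice the coherence, which is $O(\sqrt{\log n/d})$ for a random embedding. They also show that it vanishes under a Massart condition when the coherence is small enough. Our distributions satisfy a strong Massart condition, yet cross-entropy with a learned embedding fails on them.

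Lower bounds for the softmax bottleneck, beginning with Yang et al. [2018], concern the fit of probabilities. Ours concerns the decisions of the loss minimizers.

## 4 Unconstrained hypothesis sets

### 4.1 Failure of gap-free bounds

**Theorem 2 (failure at polynomial width).** *For every $\epsilon\in(0,1)$ there are $c>0$ and $k_0$ with the following property. For each integer $k\ge k_0$ there is a width $d$ with*
$$\tfrac{k(k+1)}2-47\le d\le\tfrac{k(k+1)}2$$
*such that, for every $n\ge k^{166}$, some finitely supported distribution satisfies:*

1. *Every input in the support has a label of conditional probability at least $1-\epsilon$. In particular, $\mathcal R^*_{\ell_{0-1}}(\mathcal H_d)\le\epsilon$.*
2. *Every $h\in\mathcal H_d$ with $\mathcal R_{\ell_{\log}}(h)-\mathcal R^*_{\ell_{\log}}(\mathcal H_d)\le c\log k$ has $\mathcal R_{\ell_{0-1}}(h)\ge1-\epsilon$.*

*The same holds for $\mathcal H_{d,\Lambda}$ whenever $\Lambda\ge k^{205}$.*

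Taking $k=\lfloor n^{1/166}\rfloor$ gives the statement in the abstract. Applying (1) along a minimizing sequence then gives the following.

**Corollary 3 (no gap-free bound).** *For every $\epsilon>0$ and all large $n$, there is a width $d\ge n^{1/84}$ at which every gap-free bound for $\mathcal H_d$ has $\Gamma(0^+)\ge1-\epsilon$.*

### 4.2 A width threshold

For a large integer $k$, set
$$D=\tfrac{k(k+1)}2,\qquad\delta=k^{-18},\qquad\eta=\delta^2/k,\qquad N=k^{165},\qquad H_0=\log(N\delta).$$
The rare labels form a set $\mathcal U$ of $N$ unit vectors in $\mathbb R^k$, fixed in Lemma 7. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. For $x\in\mathbb R^k$, define
$$S(x)=\{y\in\mathcal U:|x\cdot y|\le3\delta\},\qquad Z(x)=\sum_{y\in\mathcal U}e^{-(x\cdot y)^2/(2\delta^2)}.$$
Call $x$ *regular* if $N\delta\le|S(x)|\le4N\delta$, $Z(x)\le2N\delta$ and $\|x\|^2\le2k$. To a set $S=S(x)$ with $x$ regular, we attach the distribution
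$$r_S=(1-\eta)\,\mathrm{Unif}(S)+\eta\,\mathrm{Unif}(\mathcal U).$$
By concavity, its entropy is at least $H_0$.

We add one *anchor* label $0$. A *layer* of width $d$ is a family $\theta=(w_y,b_y)_{y\in\mathcal U\cup\{0\}}$ with $w_y\in\mathbb R^d$. For $\phi\in\mathbb R^d$, let $q$ be the softmax of the scores $w_y\cdot\phi+b_y$, and put
$$e_\theta(S,\phi)=-\log q_0+\Big(-\sum_{y\in\mathcal U}r_S(y)\log q_y-H_0\Big).\tag{2}$$
Both terms are non-negative and convex in $\phi$.

We say that $\theta$ *serves $S$ at level $A$* if $e_\theta(S,\phi)<A$ for some $\phi$. Let $G(\theta,A)$ be the set of regular $x$ such that $\theta$ serves $S(x)$ at level $A$.

**Theorem 4 (width threshold).**

1. *For all large $k$, some layer of width $D$ has $\gamma(G(\theta,8))\ge1/2$.*
2. *For every $\beta\in(0,1)$ there is $c_\beta\in(0,1]$ such that, for all large $k$, every layer of width at most $D-48$ has $\gamma(G(\theta,c_\beta\log k))<\beta$.*

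Part 1 uses the scores $-(x\cdot y)^2/(2\delta^2)$. Part 2 says that no layer saves more than a constant number of dimensions over these scores.

The difficulty is that a competitor may choose its features as an arbitrary function of $x$. We average that function over a small sphere in a random eight-dimensional subspace. This does not increase the rank, and it makes the function nearly quadratic at small scales. It also preserves the fit on labels that are almost orthogonal to the subspace. The first and second derivatives of nine such averages then supply $D-45$ independent vectors. The proof is in Appendix C.

**Theorem 5 (critical width).** *For every $\zeta\in(0,1)$ there is $c>0$ such that the following holds for all large $k$. There are a width $d\in[D-47,D]$, a level $A\in[c\log k,\log k]$, and a distribution $\mu$ on the sets $S(x)$ with $x$ regular, such that:*

1. *Some layer $\theta^*$ of width $d$ serves every set in the support of $\mu$ at level $A$.*
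2. *For every layer of width $d-1$, the sets it serves at level $A/\zeta$ have $\mu$-probability at most $\zeta$.*

*Proof.* Let $\beta=\zeta^{48}/2$ and $A_j=\zeta^{48-j}c_\beta\log k$ for $0\le j\le48$. Let $f_j$ be the largest value of $\gamma(G(\theta,A_j))$ over layers of width $D-j$. It is attained because $S(x)$ takes finitely many values.

For large $k$ we have $A_0\ge8$, so Theorem 4 gives $f_0\ge1/2$ and $f_{48}<\zeta^{48}f_0$. Hence $f_{j+1}<\zeta f_j$ for some $j\le47$. Take $d=D-j$, $A=A_j$, and a layer $\theta^*$ attaining $f_j$. Let $\mu$ be the law of $S(x)$ for $x\sim\gamma$ conditioned on $G(\theta^*,A)$. ∎

Thus one dimension can be worth order $\log n$, although all $d$ dimensions together are worth at most $\log n$.

### 4.3 Proof of Theorem 2

Let $\omega=\epsilon/4$ and $J=\lceil4/\epsilon\rceil$. Choose $\zeta$ with $J^2\zeta+3J\zeta/\omega\le\epsilon/2$. Apply Theorem 5, with $k$ large enough that $A\ge\log J$ and $N+J\le k^{166}$.

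**The distribution.** The labels are the elements of $\mathcal U$, $J$ frequent labels indexed by $[J]$, and $n-N-J$ labels of probability zero. The inputs are pairs $(S,j)$, identified with distinct points of $\mathcal X$. Here $S\sim\mu$, and $j$ is uniform on $[J]$ and independent of $S$. Given $(S,j)$, the label has distribution
$$(1-2\omega)\,\mathbf 1_j+\omega\,\mathrm{Unif}([J])+\omega\,r_S,$$
where $\mathbf 1_j$ is the point mass at $j$. Claim 1 follows from Lemma 1.

**A reference hypothesis.** Start from $\theta^*$, give each frequent label the parameters $(w_0,b_0-\log J)$, and use features that ignore $j$. Letting the biases of the unused labels tend to $-\infty$ gives
$$\mathcal R^*_{\ell_{\log}}(\mathcal H_d)\le\omega H_0+A+\log J\le\omega H_0+2A.\tag{3}$$

**Near-minimizers.** Let $h\in\mathcal H_d$ have logistic estimation error at most $A$, and write $F(S,j)=\mathcal C_{\ell_{\log}}(h,(S,j))-\omega H_0$. By (3), $\mathbb E F\le3A$.

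For $i\in[J]$, let $\theta_i$ be the output layer of $h$ restricted to $\mathcal U\cup\{i\}$, with $i$ as anchor. Restricting a softmax can only increase its probabilities. Every frequent label has conditional probability at least $\omega/J$, and both terms of (2) are non-negative. Therefore
$$0\le e_{\theta_i}\big(S,\phi(S,j)\big)\le\frac J\omega F(S,j)\qquad\text{for all }i,j\in[J].\tag{4}$$
Call $(S,j)$ *successful* if $\mathsf h(S,j)=j$ and $(J/\omega)F(S,j)<A/\zeta$. By Markov's inequality, the second condition fails with probability at most $3J\zeta/\omega$.

Suppose that $(S,i)$ and $(S,j)$ are both successful, with $i\ne j$. Then $w_i\ne w_j$, since otherwise one of these two labels would never be predicted. The segment from $\phi(S,i)$ to $\phi(S,j)$ meets the affine hyperplane
$$\{\phi:w_i\cdot\phi+b_i=w_j\cdot\phi+b_j\}.$$
By (4) and convexity, $e_{\theta_i}(S,\cdot)<A/\zeta$ at the point of intersection.

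Parametrizing the hyperplane turns $\theta_i$ into a layer of width $d-1$. This layer depends on $h,i,j$ but not on $S$, and it serves $S$ at level $A/\zeta$. By Theorem 5 and a union bound over pairs, the sets $S$ with two successful inputs have probability at most $J^2\zeta$. Hence
$$\mathbb P[\mathsf h(S,j)=j]\le\frac1J+J^2\zeta+\frac{3J\zeta}\omega\le\frac{3\epsilon}4.$$
Any other prediction is correct with probability at most $\omega$. So the accuracy of $h$ is at most $\epsilon$, which proves claim 2.

**Bounded norm.** Let $\phi_S$ witness that $\theta^*$ serves $S$. Since $r_S(y)\ge\eta/N$, equation (2) bounds every $|\log q_y-\log q_0|$ by $B_0=N(H_0+A)/\eta$. Fix $S_0$ in the support of $\mu$. The matrix with entries $(w_y-w_0)\cdot(\phi_S-\phi_{S_0})$ has rank at most $d$ and entries of size at most $2B_0$.

By Auerbach's lemma for the maximum norm (Appendix C), it factors through $\mathbb R^d$ with features of norm at most $1$ and weights of norm at most $2dB_0\le k^{205}$. It differs from the scores of $\theta^*$ only by a bias and by a shift common to all labels. So (3) also holds for $\mathcal H_{d,\Lambda}$ when $\Lambda\ge k^{205}$, and the rest of the argument is unchanged. ∎

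## 5 Bounded hypothesis sets

Under a moderate norm bound, one dimension can always be freed at small cost.

**Theorem 6 (gap-free bound for bounded hypothesis sets).** *For all $n\ge2$, $d\ge1$ and $\Lambda>0$, every distribution and every $h\in\mathcal H=\mathcal H_{d,\Lambda}$,*
$$\mathcal R_{\ell_{0-1}}(h)-\mathcal R^*_{\ell_{0-1}}(\mathcal H)\le2\sqrt{\mathcal R_{\ell_{\log}}(h)-\mathcal R^*_{\ell_{\log}}(\mathcal H)}+\frac{3\log n}\Lambda+\frac{4\Lambda}d.$$
*For $\Lambda=\sqrt{d\log n}$, the last two terms sum to $7\sqrt{\log n/d}$.*

The proof, in Appendix D, only shrinks the biases. The bound therefore also holds under an additional constraint $|b_y|\le B$.

**Table 1:** Worst-case zero-one estimation error along cross-entropy minimizing sequences, at the widths of Corollary 3.

| Hypothesis set | Error |
|---|---|
| $\mathcal H_d$ | at least $1-\epsilon$ |
| $\mathcal H_{d,\Lambda}$ with $\Lambda=\sqrt{d\log n}$ | at most $7\sqrt{\log n/d}$, which tends to $0$ |

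## 6 Discussion

Both sets in Table 1 represent every classifier, and at any single input both realize every score vector. An error transformation computed input by input cannot tell them apart. Their minimizers nevertheless behave in opposite ways, because the dimensions are shared among the inputs. In this setting a norm bound matters even with unlimited data.

Theorem 2 is a worst-case statement about near-minimizers of the expected loss. The distribution is tailored to the width, and we claim nothing about typical data or about a particular training algorithm. We obtain one bad width near each large triangular number, not every width. The exponent $1/84$ is not optimized, and we do not know whether the failure persists up to width $n^{1-o(1)}$.

## 7 Conclusion

For unconstrained networks, the minimizability gap of cross-entropy cannot in general be dropped, even when the features are arbitrary and the width is a power of the number of classes. A suitable norm bound allows it to be replaced by a term of order $\sqrt{\log n/d}$.

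# Contents of Appendix

A. Related work. B. Minimizability gap. C. Proof of the width threshold. D. Proof for bounded hypothesis sets.

## A Related work

Mao et al. [2024] single out minimizability gaps as the main difference between smooth surrogates. On the softmax bottleneck, Grivas et al. [2022] study classes that a given layer can never predict. Godey and Artzi [2026] study the effect of the bottleneck on gradients, and Zucchet et al. [2026] study the width needed to represent sparse distributions.

Two of our tools have precedents. Integration over generic subspaces is classically known to gain derivatives [Falconer, 1980], and Lemma 8 is a dimension-free Gaussian form of this principle. The proof of Theorem 6 combines a boosting step, as in Błasiok et al. [2024], with averaging over a random direction. Mei et al. [2017] use such averaging for rank-constrained semidefinite programs.

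## B Minimizability gap

*Proof of Lemma 1.* Let $y^*(x)$ be a Bayes label. Using one coordinate, take $\phi(x)=y^*(x)/n$, $w_y=\Lambda y/n$ and $b_y=-\Lambda y^2/(2n^2)$. The score is proportional to $y\,y^*(x)-y^2/2$, which is maximized only at $y^*(x)$. This proves the claims about $\ell_{0-1}$.

The biases alone realize every score vector at a given $x$. So $\inf_h\mathcal C_{\ell_{\log}}(h,x)$ is the entropy of $p(x,\cdot)$, as it is over all measurable functions. ∎

## C Proof of the width threshold (Theorem 4)

The letter $C$ and the notation $O(\cdot)$ denote absolute constants, and $o(1)$ refers to $k\to\infty$. We use four standard facts; see O'Donnell [2014] for the second and third.

- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors in which every coordinate of a vector is at most its norm in absolute value.
- **Mehler's formula.** Let $\Pi_l$ be the projection onto Hermite degree $l$ in $L^2(\gamma)$. If $g,g'$ are jointly Gaussian, each with law $\gamma$, and have cross-covariance $tI$, then $\mathbb E[f(g)\cdot f(g')]=\sum_lt^l\|\Pi_lf\|^2$.
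- **Hypercontractivity.** A polynomial of degree at most two in Gaussian variables satisfies $\|P\|_4\le3\|P\|_2$. Consequently $\|P\|_2\le9\|P\|_1$ and $\mathbb P[|P|\ge\|P\|_2/2]\ge1/144$.
- **Uniform convergence.** For a class of sets of VC dimension $v$ and $m$ i.i.d. samples, the expected largest deviation of the empirical frequencies is $O(\sqrt{v/m})$.

Set
$$K=k^2,\qquad\sigma=1/K,\qquad\rho=K\delta,\qquad\alpha=\sqrt{1-\sigma^2-\rho^2},\qquad L=k^{1/10}.$$
A *frame* $\xi=(\xi_1,\dots,\xi_9)$ consists of nine independent samples from $\gamma$. Let $E_\xi$ be the orthogonal complement of its span. For $\tau\in\{0,1,\dots,9\}$, define
$$\mathcal U_\tau(\xi)=\big\{y\in\mathcal U:\ |\xi_j\cdot y-\rho\,1_{j=\tau}|\le\delta\ \text{ for all }j\in[9]\big\}.$$
For fixed $y$, the products $\xi_j\cdot y$ are independent standard Gaussians. Hence
$$\mathbb P_\xi[y\in\mathcal U_\tau(\xi)]\le\delta^9.\tag{5}$$

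### C.1 The label set

**Lemma 7.** *There is an absolute constant $c_1>0$ such that, for all large $k$, the set $\mathcal U$ can be chosen with the following properties. The regular points have $\gamma$-measure at least $1/2$. With probability $1-o(1)$ over the frame, for every $\tau$:*

1. *$|\mathcal U_\tau|\ge c_1N\delta^9$.*
2. *For every symmetric matrix $B$ with range in $E_\xi$, at least $c_1|\mathcal U_\tau|$ labels $y\in\mathcal U_\tau$ satisfy $|y^\top By|\ge c_1\|B\|/k$.*
3. *For every $v\in E_\xi$, at least $c_1|\mathcal U_\tau|$ labels $y\in\mathcal U_\tau$ satisfy $|v\cdot y|\ge c_1\|v\|/\sqrt k$.*

*Proof.* Draw the labels independently and uniformly from the unit sphere.

Fix $x$ with $\|x\|^2=(1+o(1))k$. The density of $x\cdot y$ is largest at zero and equals $(1+o(1))/\sqrt{2\pi}$ on $[-3\delta,3\delta]$. Thus
$$\mathbb E|S(x)|=\big(6/\sqrt{2\pi}+o(1)\big)N\delta,\qquad\mathbb EZ(x)\le(1+o(1))N\delta.$$
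Both quantities are sums of independent $[0,1]$-valued variables. By Chebyshev's inequality, $x$ is regular with probability $1-o(1)$.

Now fix a frame with Gram matrix $k(I+o(1))$. Within distance $O(\rho)$ of the origin, the density of $(\xi_j\cdot y)_j$ is $(1+o(1))(2\pi)^{-9/2}$. Since $(2/\sqrt{2\pi})^9>1/8$, we have $|\mathcal U_\tau|\ge N\delta^9/10=k^3/10$ with probability $1-o(1)$.

Condition on the projections of the labels onto the span of the frame. For the labels in $\mathcal U_\tau$, the components in $E_\xi$ have norm at least $1/2$ and independent uniform directions. Write such a direction as $u=z/\|z\|$, with $z$ standard Gaussian in $E_\xi$. Then $\mathbb E(z^\top Bz)^2\ge\|B\|^2$ and $\mathbb E(v\cdot z)^2=\|v\|^2$, and $\|z\|^2\le2k$ with probability $1-o(1)$. By hypercontractivity, each of the events
$$|u^\top Bu|\ge\frac{\|B\|}{4k},\qquad|v\cdot u|\ge\frac{\|v\|}{2\sqrt{2k}}$$
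has probability at least $1/144-o(1)$. As $B$ and $v$ vary, these events form a class of VC dimension $O(k^2)$, and we have at least $k^3/10$ samples. So properties 2 and 3 hold with probability $1-o(1)$.

A random $x$ and a random frame satisfy the assumptions above with probability $1-o(1)$. Fubini's theorem now gives the required $\mathcal U$. ∎

*Proof of Theorem 4, part 1.* Identify $\mathbb R^D$ with the symmetric $k\times k$ matrices. Take $w_y=yy^\top$, $w_0=0$ and zero biases. For regular $x$, use
$$\phi=-\frac{xx^\top}{2\delta^2}-(\log Z(x))I.$$
Then $q_0=1/2$, and
$$e_\theta(S(x),\phi)=2\log2+\log Z(x)-H_0+\sum_yr_{S(x)}(y)\frac{(x\cdot y)^2}{2\delta^2}\le3\log2+\frac92+1<8.\qquad∎$$

### C.2 Averaging over a random subspace

For $i\in[9]$, let $s=(s_j)_{j\ne i}$ be uniform on the unit sphere of $\mathbb R^8$. For $g\in\mathbb R^k$ and a bounded measurable vector-valued function $f$, define
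$$x_i(s,g)=\alpha\xi_i+\sigma\sum_{j\ne i}s_j\xi_j+\rho g,\qquad f_i(g)=\mathbb E_sf(x_i(s,g)).$$

**Lemma 8 (smoothing).** *For $j\in\{1,3\}$,*
$$\mathbb E_\xi\|f_i-\Pi_{<j}f_i\|_{L^2(\gamma)}^2\le C(\rho/\sigma)^{2j}\|f\|^2_{L^2(\gamma)}.$$

*Proof.* Let $s,s'$ be independent, and let $g,g'$ be standard Gaussian vectors with cross-covariance $tI$, where $t\in[0,1]$. Given $s$ and $s'$, the points $x_i(s,g)$ and $x_i(s',g')$ are standard Gaussian. Their cross-covariance is $(z+\rho^2t)I$, where $z=\alpha^2+\sigma^2s\cdot s'\ge0$. Applying Mehler's formula to $f_i$ and to $f$ gives
$$\sum_pt^p\,\mathbb E_\xi\|\Pi_pf_i\|^2=\mathbb E_{s,s'}\sum_l(z+\rho^2t)^l\|\Pi_lf\|^2.$$
Compare the coefficients of $t^p$ and sum over $p\ge j$. For $l\ge j$,
$$\sum_{p\ge j}\binom lp\rho^{2p}z^{l-p}\le\binom lj\rho^{2j}(z+\rho^2)^{l-j}\le\frac{\rho^{2j}}{(1-z-\rho^2)^j},$$
where the last step holds because a binomial probability is at most one. Finally, $1-z-\rho^2=\sigma^2\|s-s'\|^2/2$, and $\mathbb E\|s-s'\|^{-6}$ is finite on a sphere of dimension seven. ∎

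Given a frame, an index $i$ and a label $y\in\mathcal U_\tau$, we use the coordinates $(u,g^\perp)$ for $g$. Here $g^\perp$ is the component of $g$ orthogonal to $y$, and
$$u=u_0+K\,g\cdot y,\qquad u_0=\alpha\,\xi_i\cdot y/\delta.$$
By the definition of $\mathcal U_\tau$,
$$|u_0|\le1\ \text{ if }\tau\ne i,\qquad K/2\le u_0\le2K\ \text{ if }\tau=i.\tag{6}$$

For $\lambda\in\{1,L\}$, let $\nu_\lambda$ be the law of $g$ when $u$ is uniform on $[-\lambda,\lambda]$ and $g^\perp$ is an independent standard Gaussian. Under $\nu_\lambda$, the variable $g\cdot y$ is uniform on a subinterval of $[-3,3]$ of length $2\lambda/K$. So $d\nu_\lambda/d\gamma\le CK$, and every function $F$ satisfies
$$\mathbb E_{\nu_\lambda}|F|\le Ck\|F\|_{L^2(\gamma)}.\tag{7}$$

**Lemma 9 (change of measure).** *For every measurable $\Psi\ge0$ and all $i,\tau,\lambda$,*
$$\mathbb E_\xi\sum_{y\in\mathcal U_\tau}\mathbb E_{g\sim\nu_\lambda}\mathbb E_s\Psi(x_i(s,g),y)\le\frac{C\delta^9}{\lambda\delta}\,\mathbb E_{x\sim\gamma}\sum_{y:\,|x\cdot y|\le3\lambda\delta}\Psi(x,y).$$

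*Proof.* Fix $y$. Condition on $s$ and on values of the products $\xi_j\cdot y$ for which $y\in\mathcal U_\tau$. The component of $x_i(s,g)$ orthogonal to $y$ is standard Gaussian, since $\alpha^2+\sigma^2+\rho^2=1$. It is independent of
$$x_i(s,g)\cdot y=\delta u+\sigma\sum_{j\ne i}s_j\,\xi_j\cdot y.$$
The last term has absolute value at most $\sigma(\rho+3\delta)\le2\delta$. So $x_i(s,g)\cdot y$ is uniform on a subinterval of $[-3\lambda\delta,3\lambda\delta]$ of length $2\lambda\delta$.

The conditional density of $x_i(s,g)$ with respect to $\gamma$ is therefore at most $C(\lambda\delta)^{-1}1_{|x\cdot y|\le3\lambda\delta}$. Now use (5) and sum over $y$. ∎

### C.3 Proof of Theorem 4, part 2

Let $\beta_0=\beta^9/2$. Step 2 will fix a constant $T\ge1$ that depends only on $\beta$. Put $c_\beta=\beta_0/(80T)$ and $A=c_\beta\log k$, with $k$ large enough that $A\ge1$.

Suppose that a layer $\theta$ of width $d\le D-48$ has $\gamma(G)\ge\beta$, where $G=G(\theta,A)$. We derive a contradiction for large $k$. All estimates are uniform in $\theta$.

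**Step 1: a low-rank matrix.** For $x\in G$, choose a feature that witnesses this membership and depends only on $S(x)$. Let $\tilde q_x$ be the resulting softmax on $\mathcal U$ alone. Define
$$M(x,y)=-\log\tilde q_x(y)-H_0\ \text{ for }x\in G,\qquad M(x,y)=0\ \text{ for }x\notin G.$$

Let $x\in G$. Since $\tilde q_x$ sums to one, at most $N\delta e^z$ labels have $M(x,y)\le z$. Integrating in $z$ gives
$$\sum_y(z-M(x,y))_+\le N\delta e^z\qquad\text{for all }z\in\mathbb R.\tag{8}$$
By Jensen's inequality, the averages of $M(x,\cdot)$ over $S(x)$ and over $\mathcal U$ are non-negative. By (2), their mixture with weights $1-\eta$ and $\eta$ is less than $A$. So they are at most $2A$ and $A/\eta$, respectively. Together with (8) at $z=0$, this gives, for every $x$,
$$\sum_{y\in S(x)}|M(x,y)|\le10AN\delta,\qquad\frac1N\sum_{y\in\mathcal U}|M(x,y)|\le\frac{2A}\eta.\tag{9}$$

The rows $M(x,\cdot)$ lie in the span of the $d$ coordinates of $w$, the bias, and the constant function. This space has dimension $m\le D-46\le k^2$. Auerbach's lemma for the normalized $\ell_1$ norm gives a factorization $M(x,y)=a(x)\cdot\psi(y)$ in $\mathbb R^m$ with
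$$\|a(x)\|\le\frac{2Ak}\eta=2Ak^{38},\qquad\frac1N\sum_y\|\psi(y)\|\le k^2.\tag{10}$$

**Step 2: choosing a frame.** Let $\chi=1_G$. Let $a_i$ and $\chi_i$ be the averages of $a$ and $\chi$ defined in Appendix C.2, and put $\pi_i=\mathbb E_{g\sim\gamma}\chi_i(g)$. We have $\rho/\sigma=k^{-14}$. By Lemma 8, (10) and Markov's inequality, with probability $1-o(1)$,
$$\|a_i-\Pi_{\le2}a_i\|_{L^2(\gamma)}\le k^{-4}\log^2k,\qquad\|\chi_i-\pi_i\|_{L^2(\gamma)}\le k^{-2}\qquad\text{for all }i.\tag{11}$$

Next, draw an independent pair $(s,g)$ with $g\sim\gamma$ for each $i$. The probability that all nine points $x_i(s,g)$ lie in $G$ is $\mathbb E_\xi\prod_i\pi_i$. Given the vectors $s$, these points are jointly Gaussian with covariance $(I_9+O(\sigma))\otimes I_k$. Their relative entropy with respect to $\gamma^{\otimes9}$ is $O(k\sigma^2)=o(1)$. By Pinsker's inequality, $\mathbb E_\xi\prod_i\pi_i\ge\beta^9-o(1)$. Since each $\pi_i\le1$, with probability at least $\beta_0-o(1)$,
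$$\pi_i\ge\beta_0\qquad\text{for all }i.\tag{12}$$

Call $y\in\mathcal U_\tau$ *typical* if $\|\psi(y)\|\le k^2\log k$ and, for every $i$, writing $x=x_i(s,g)$,
$$\mathbb E_{\nu_1}\mathbb E_s|M(x,y)|\le TA,\qquad\mathbb E_{\nu_L}\mathbb E_s\Big[\chi(x)\big(\tfrac12\log L-M(x,y)\big)_+\Big]\le1.\tag{13}$$
By Lemma 9 and (9), the first quantity in (13), summed over $\mathcal U_\tau$, has expectation at most $CAN\delta^9$. By Lemma 9 and (8), the corresponding bound for the second is $CL^{-1/2}N\delta^9$. By (5) and (10), the expected number of labels in $\mathcal U_\tau$ that violate the bound on $\psi$ is at most $N\delta^9/\log k$.

The expected number of atypical labels in $\mathcal U_\tau$ is thus at most $(C/T+o(1))N\delta^9$. Choose $T$ to be a sufficiently large absolute multiple of $1/\beta_0$. Then, with probability at least $1-\beta_0/2-o(1)$, every $\mathcal U_\tau$ has fewer than $c_1^2N\delta^9$ atypical labels.

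For large $k$, some frame therefore has this property and satisfies (11), (12) and the conclusions of Lemma 7. Fix such a frame. Each set of labels provided by parts 2 and 3 of Lemma 7 contains a typical label.

**Step 3: the shape of the averaged rows.** Let $y\in\mathcal U_\tau$ be typical and let $i\in[9]$. Consider the quadratic polynomial
$$Q(g)=(\Pi_{\le2}a_i)(g)\cdot\psi(y).$$
We have $a_i(g)\cdot\psi(y)=\mathbb E_sM(x_i(s,g),y)$. By (7) and (11), for both values of $\lambda$,
$$\mathbb E_{\nu_\lambda}\big|Q(g)-\mathbb E_sM(x_i(s,g),y)\big|\le Ck\cdot k^{-4}\log^2k\cdot k^2\log k=o(1).$$
Similarly, (7), (11) and (12) give $\mathbb E_{\nu_L}\chi_i\ge\beta_0/2$.

Since $M$ vanishes outside $G$, it satisfies $M\ge\frac12\chi\log L-\chi\cdot(\frac12\log L-M)_+$. So (13) yields
$$\mathbb E_{\nu_1}|Q|\le\frac{\beta_0}{80}\log k+1,\qquad\mathbb E_{\nu_L}Q\ge\frac{\beta_0}{40}\log k-2.\tag{14}$$

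Write
$$Q=\kappa u^2+u\,Q_1(g^\perp)+Q_2(g^\perp),$$
with $\kappa=\kappa(i,y)$ a constant, $Q_1$ affine and $Q_2$ quadratic. Then $\mathbb E_{\nu_\lambda}Q=\kappa\lambda^2/3+\mathbb EQ_2$, so (14) forces $\kappa\ge L^{-2}$ for large $k$.

For fixed $g^\perp$, the three coefficients of $Q$ as a polynomial in $u$ are $O(\mathbb E_u|Q|)$, with $u$ uniform on $[-1,1]$. By (14) and hypercontractivity, $\kappa$, $\|Q_1\|_2$ and $\|Q_2\|_2$ are $O(\log k)$. The same bound holds for the constant and linear coefficients of $Q_1$, and for the linear and quadratic coefficients of $Q_2$, in Euclidean or Frobenius norm.

Now write
$$(\Pi_{\le2}a_i)(g)=\text{const}+P_i(g)+R_i(gg^\top).$$
Here $P_i$ and $R_i$ are linear maps into $\mathbb R^m$, defined on vectors and on symmetric matrices respectively. They do not depend on $y$. Substitute $u=u_0+K\,g\cdot y$ in $Q$, compare the terms of degree two and one in $g$, and use (6). For all symmetric $B$ and all vectors $v$, we obtain
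$$R_i(B)\cdot\psi(y)=\kappa K^2\,y^\top By+O(K\|B\|\log k),\tag{15}$$
$$P_i(v)\cdot\psi(y)=2\kappa Ku_0\,v\cdot y+O(K\|v\|\log k),\tag{16}$$
where $L^{-2}\le\kappa\le C\log k$. If $\tau\ne i$, the whole right side of (16) is $O(K\|v\|\log k)$.

**Step 4: counting dimensions.** Consider tuples $(B,v_1,\dots,v_9)$ in which $B$ is symmetric with range in $E_\xi$ and each $v_i$ lies in $E_\xi$. They form a space of dimension
$$\frac{(k-9)(k-8)}2+9(k-9)=D-45>m.$$
Some tuple therefore satisfies
$$R_1(B)+\sum_{i=1}^9P_i(v_i)=0,\qquad\max\{\|B\|,\|v_1\|,\dots,\|v_9\|\}=1.\tag{17}$$

Choose a typical $y\in\mathcal U_0$ with $|y^\top By|\ge c_1\|B\|/k$, and take the inner product of (17) with $\psi(y)$. By (15) and (16),
$$c_1L^{-2}K^2\|B\|/k\le CK\log k.$$
Thus $\|B\|\le Ck^{-4/5}\log k<1$, so $\|v_i\|=1$ for some $i$.

Choose a typical $y\in\mathcal U_i$ with $|v_i\cdot y|\ge c_1/\sqrt k$, and again take the inner product of (17) with $\psi(y)$. By (6), (15) and (16),
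$$c_1L^{-2}K^2k^{-1/2}\le C\big(K+K^2\|B\|\big)\log k.$$
Dividing by $K^2$ gives $k^{-7/10}\le Ck^{-4/5}\log^2k$, which is false for large $k$. ∎

## D Proof for bounded hypothesis sets (Theorem 6)

We may assume $\Lambda/d\le1/4$, since otherwise the bound is trivial. Let $y^*(x)$ be a Bayes label, and put $\Delta(x)=p(x,y^*(x))-p(x,\mathsf h(x))$ and $\Delta=\mathbb E\Delta(x)$. It suffices to bound $\Delta$.

**A random competitor.** Draw $u$ uniformly from the unit sphere of $\mathbb R^d$, and let $\Pi$ be the projection onto $u^\perp$. Draw independent uniform signs $s_1,\dots,s_n$, and put $a(x)=(s_{y^*(x)}-s_{\mathsf h(x)})/2$. For $t\in[0,1]$, set $\kappa=(1-t)(1-1/d)$ and
$$\phi'=\sqrt{1-t}\,\Pi\phi+\sqrt t\,a\,u,\qquad w_y'=\sqrt{1-t}\,\Pi w_y+\sqrt t\,\Lambda s_yu,\qquad b'=\kappa b.$$
These parameters define $h'\in\mathcal H_{d,\Lambda}$. With $\tau=t\Lambda$,
$$h'(x,y)=\kappa h(x,y)+\tau a(x)s_y+X,\qquad X=(1-t)\Big(\frac{w_y\cdot\phi(x)}d-(u\cdot w_y)(u\cdot\phi(x))\Big).$$

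**The cost of removing a direction.** We have $\mathbb E_uX=0$. Let $m_1=(1-t)\,w_y\cdot\phi(x)/d$ and $m_2=(1-t)\|w_y\|\|\phi(x)\|/d$, so that $|m_1|\le m_2\le\Lambda/d$.

Write $u=g/\|g\|$ with $g$ standard Gaussian, so that $uu^\top=\mathbb E[gg^\top\mid u]/d$. The quadratic form $(1-t)(g\cdot w_y)(g\cdot\phi(x))/d$ has its non-zero eigenvalues among $(m_1\pm m_2)/2$. By Jensen's inequality,
$$\log\mathbb E_ue^X\le m_1-\tfrac12\log(1+m_1+m_2)-\tfrac12\log(1+m_1-m_2)\le m_1^2+m_2^2\le\frac{2\Lambda^2}{d^2}.$$
Here we used $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$.

Let $q$ be the softmax of $\kappa h(x,\cdot)$. A second use of Jensen's inequality gives
$$\mathbb E_u\mathcal C_{\ell_{\log}}(h',x)\le\mathcal C_{\ell_{\log}}(\kappa h,x)+\frac{2\Lambda^2}{d^2}+\Big[\log\sum_yq_ye^{\tau a(x)s_y}-\tau\sum_yp(x,y)a(x)s_y\Big].$$

**The gain from the new direction.** The bracket vanishes when $a(x)=0$. If $y^*(x)\ne\mathsf h(x)$, then $a(x)\ne0$ with probability $1/2$. Given this event, $a(x)s_y$ equals $1$ at $y^*(x)$, equals $-1$ at $\mathsf h(x)$, and is a uniform sign at every other label.

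Since $q_{\mathsf h(x)}\ge q_{y^*(x)}$, the sum inside the logarithm has conditional mean at most $\cosh\tau\le e^{\tau^2/2}$. So, for every $x$, the bracket has mean at most $\tau^2/4-\tau\Delta(x)/2$.

**Conclusion.** By convexity,
$$\mathcal R_{\ell_{\log}}(\kappa h)\le\kappa\mathcal R_{\ell_{\log}}(h)+(1-\kappa)\log n\le\mathcal R_{\ell_{\log}}(h)+\Big(\frac\tau\Lambda+\frac1d\Big)\log n.$$
Let $\mathcal E$ be the logistic estimation error of $h$. Since $\mathcal R^*_{\ell_{\log}}(\mathcal H)\le\mathbb E\,\mathcal R_{\ell_{\log}}(h')$,
$$\tau\Big(\frac\Delta2-\frac{\log n}\Lambda\Big)-\frac{\tau^2}4\le\mathcal E+\frac{\log n}d+\frac{2\Lambda^2}{d^2}.$$
If $\Delta\le2\log n/\Lambda$, we are done. Otherwise take $\tau=\Delta-2\log n/\Lambda$, which is allowed because $\tau\le1<2\log n<\Lambda$. This gives
$$\Delta\le\frac{2\log n}\Lambda+2\sqrt{\mathcal E}+2\sqrt{\frac{\log n}d}+\frac{2\sqrt2\,\Lambda}d.$$
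The theorem follows from $2\sqrt{\log n/d}\le\log n/\Lambda+\Lambda/d$. ∎
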